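# Monge matchings: limits of pure dynamic programming and hardness in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pferschy, Rudolf and Woeginger compute a minimum weight binary $k$-matching in an $n\times n$ Monge matrix by a dynamic program with $O((2k)^{4k}n)$ steps. We ask how far the dependence on $k$ can be reduced. (A) For pure dynamic programs, that is, $(\min,+)$-circuits, the answer is $2^{\Theta(k)}$: a circuit with $O(13^kn)$ gates exists, and $2^{\Omega(k)}n$ gates are necessary for large $k$ and all $n\ge 3k$. (B) In three-dimensional Monge arrays, the problem can be solved in $(2k)^{O(k)}n$ time, but it is strongly NP-hard when $k$ is part of the input. Under the Exponential Time Hypothesis it has no $2^{o(k)}n^{O(1)}$ time algorithm. Both lower bounds rest on one construction, which turns uneven degree constraints into constant ones.

*Keywords:* Monge matrix; Monge array; $k$-matching; Dynamic programming; Tropical circuit; Monotone expander

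## 1. Introduction

Structured costs often allow a dynamic program to discard most of its states. This paper determines the order of magnitude of the exponent that remains in one such case. A matrix $C$ is a *Monge matrix* if

$$c_{ij}+c_{rs}\le c_{is}+c_{rj}\qquad\text{for all } i<r,\ j<s, \tag{1}$$

and it is *strictly Monge* if all these inequalities are strict; see [4] for a survey. A (perfect binary) *$k$-matching* in an $n\times n$ matrix is a set of cells with exactly $k$ cells in each row and each column. The following is known for Monge costs.

- For $k=1$ the diagonal has minimum weight.
- Pferschy, Rudolf and Woeginger [14] show that some optimal $k$-matching lies in the band $|i-j|<2k$. They find one by dynamic programming in $O((2k)^{4k}n)$ time, or by network flows in $O(n^2k^2+kn^2\log n)$ time.
- Ćustić, Klinz and Woeginger [5] narrow the band to $|i-j|\le 2k-2$, even for $k$ disjoint assignments with separate Monge matrices. Their dynamic program is also exponential in $k$.

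We prove that the exponential factor is unavoidable in two different senses.

### 1.1. Pure dynamic programs

A dynamic program is *pure* if its recurrence uses only minima and sums and does not depend on the input values. Formally, it is a $(\min,+)$-circuit [10]. The recurrence in [14] is pure. Flow algorithms are not, and our first lower bound does not apply to them.

Jerrum and Snir [9] proved that such circuits need exponential size for the assignment problem, and Hertrich and Stargalla [7] extended this to circuits with scalar multiplications. Korhonen [12] and Kluk and Nederlof [11] obtained bounds exponential in treewidth or pathwidth for other problems. These results concern circuits that must handle unstructured weights. Under the Monge promise, the assignment problem needs just $n-1$ additions. We know of no earlier superpolynomial bound for $k$-matchings under this promise.

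We give a circuit with $O(13^kn)$ gates (Theorem 3.1). We then show that $2^{\Omega(k)}n$ gates are needed for large $k$ and all $n\ge3k$ (Theorem 3.6). This bound needs no complexity assumption.

### 1.2. Three-dimensional arrays

In an $n\times n\times n$ array, a $k$-matching has exactly $k$ cells in each of the $3n$ coordinate planes. If cells could be used repeatedly, the north-west corner rule would solve the problem on Monge arrays [1].

For the binary problem, the argument of [14] still gives $(2k)^{O(k)}n$ time (Theorem 4.1). We show that the problem is strongly NP-hard, and that the Exponential Time Hypothesis (ETH) excludes $2^{o(k)}n^{O(1)}$ time (Theorem 4.5). The closest earlier hardness result we know is in [5]. It concerns constraints on lines instead of planes, and arrays in which only the layers are Monge.

### 1.3. Organization of the paper

Section 2 contains the construction common to both lower bounds. Section 3 treats pure dynamic programs, and Section 4 treats arrays.

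## 2. Enforcing uneven degrees

A $k$-matching has the same degree everywhere, whereas our gadgets need prescribed uneven degrees. This section shows how to enforce them at a cost linear in their total variation.

Write $[n]=\{1,\dots,n\}$. A *line* of a matrix is a row or a column. Adding a *sum matrix* $(u_i+v_j)$ affects neither (1) nor the set of optimal $k$-matchings. A *staircase* is a set $\{(i,j):\lambda_i\le j\le\lambda'_i\}$, where the integer sequences $\lambda$ and $\lambda'$ are nondecreasing.

**Observation 2.1.** *(i) For each staircase $\Sigma$ there is an integer Monge matrix $D^\Sigma$ that is zero on $\Sigma$ and positive elsewhere.*

*(ii) Monge matrices placed as disjoint diagonal blocks can be completed to a Monge matrix. The same holds for strictly Monge matrices.*

**Proof.** (i) Put $D^\Sigma_{ij}=\max(\lambda_i-j,0)+\max(j-\lambda'_i,0)$. Then $D^\Sigma_{i,j+1}-D^\Sigma_{ij}$ is nonincreasing in $i$.

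(ii) The differences $c_{i,j+1}+c_{i+1,j}-c_{ij}-c_{i+1,j+1}$ can be prescribed freely, and they determine a matrix up to a sum matrix. Keep them inside the blocks and set the others to 1. As the blocks share no line, a single sum matrix restores all of them. □

For a sequence $r=(r_1,\dots,r_p)$ let $\operatorname{var}(r)=\sum_{i=1}^p|r_i-r_{i-1}|$, where $r_0=0$.

**Lemma 2.2.** *Let $r=(r_1,\dots,r_p)$ and $s=(s_1,\dots,s_q)$ be sequences of nonnegative integers, and let $L$ be an integer with*
$$L\ge p+q+2\operatorname{var}(r)+2\operatorname{var}(s).$$
*Call the rectangle $(3L+[p])\times(3L+[q])$ the core. There is a staircase $\Sigma\subseteq[7L]^2$ that contains the core and has the following properties.*

*(i) The $i$th row through the core has $2L+r_i$ cells in $\Sigma$, and the $j$th column through the core has $2L+s_j$.*

*(ii) If a cell of $\Sigma$ is on no line with exactly $2L$ cells in $\Sigma$, then it lies in the core, or both above and left of the core, or both below and right of the core.*

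*(iii) If some $p\times q$ zero-one matrix has row sums $r$ and column sums $s$, then $\Sigma$ contains a $2L$-matching.*

**Proof.** For $i\le p$ and $j\le q$ put $a_i=\operatorname{var}(r_1,\dots,r_i)$ and $b_j=\operatorname{var}(s_1,\dots,s_j)$. Let $T$ be the $L\times L$ zero-one matrix with ones on
$$\{i>p,\ j>q\}\ \cup\ \{i\le p,\ j>L-a_i\}\ \cup\ \{j\le q,\ i>L-b_j\}.$$
It vanishes on $[p]\times[q]$. Its row and column sums extend $a$ and $b$ to nondecreasing sequences of length $L$.

Pad $r$ and $s$ with zeros, and put $a'=a+r$ and $b'=b+s$. The sequence $a'$ is nondecreasing on $[p]$ by the choice of $a$, and $a'_p\le2\operatorname{var}(r)\le L-q\le a'_{p+1}$. So $a'$ is nondecreasing with values in $[0,L]$. The same holds for $b'$.

We use the following $L\times L$ zero-one matrices. The matrix $J$ consists of ones. Row $i$ of $P$ (of $P'$) has ones in its first $a_i$ (first $a'_i$) positions. Column $j$ of $Q$ (of $Q'$) has ones in its first $b_j$ (first $b'_j$) positions. Let $\Sigma$ be the support of

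$$\begin{pmatrix}
J&J&&&&&\\
J&J&P&&&&\\
&Q&J&J-Q&&&\\
&&J-P&J&P'&&\\
&&&Q'&J&J-Q'&\\
&&&&J-P'&J&J\\
&&&&&J&J
\end{pmatrix}.$$

Put $g_i=|\{j:b_j<i\}|$ and $g'_i=|\{j:b'_j<i\}|$. The $i$th rows of the seven block rows are the intervals
$$[1,2L],\quad [1,2L+a_i],\quad [L+g_i+1,\,3L+g_i],\quad [2L+a_i+1,\,4L+a'_i],$$
$$[3L+g'_i+1,\,5L+g'_i],\quad [4L+a'_i+1,\,7L],\quad [5L+1,\,7L].$$
Hence $\Sigma$ is a staircase.

All lines in odd block rows and odd block columns have $2L$ cells. The lines in the fourth block row and block column have $2L+r_i$ and $2L+s_j$ cells, respectively. This proves (i) and (ii).

For (iii), pad the given matrix with zeros to an $L\times L$ matrix $Y$. Replace the second, fourth and sixth diagonal blocks by the zero-one matrices $J-T$, $J-Y$ and $T+Y$. All line sums are then $2L$. □

Given a $2L$-matching inside $\Sigma$, call the unused cells of $\Sigma$ *holes*. A line with $2L$ cells has no hole. So by (i) and (ii), the holes in the core have row sums $r$ and column sums $s$. Replacing them by any other subset of the core with these sums gives another $2L$-matching.

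## 3. Pure dynamic programs

This section bounds the size of circuits for the following task.

**Monge $(n,k)$-Matching Problem**
Given an $n\times n$ Monge matrix with positive integer entries, compute the minimum weight of a $k$-matching.

The inputs of a $(\min,+)$-circuit are the entries $c_{ij}$ and arbitrary real constants. Each gate takes the minimum or the sum of two earlier values. We begin with the upper bound.

**Theorem 3.1.** *The Monge $(n,k)$-Matching Problem is solved by a $(\min,+)$-circuit with $O(13^kn)$ gates, which can be built and evaluated in $O(13^kn)$ time.*

**Proof.** By Observations 3.1 and 3.2 of [14] and their proofs, some optimal $k$-matching $\mathcal K$ lies in the band $|i-j|<2k$ and has no submatrix $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ in its incidence matrix. (Such matrices also arise in the study of Bruhat orders [3].)

Compare two columns $j<j'$. The rows showing $(1,0)$ precede the rows showing $(0,1)$, and both kinds are equally numerous. Hence the column sums of the first $i$ rows of $\mathcal K$ are nonincreasing from left to right, for every $i$. They remain so while the cells of the next row are added from left to right.

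Scan the band cell by cell in this order. A *state* in row $i$ is a nonincreasing vector $h\in\{0,\dots,k\}^n$ of column sums, with $h_j=k$ for $j\le i-2k$ and $h_j=0$ for $j\ge i+2k$. At the end of row $i$ we also require $\sum_jh_j=ik$. A transition takes or skips the current cell.

Every complete path from the zero vector describes a $k$-matching, and one of them describes $\mathcal K$. There are fewer than $4kn$ cells, each with at most $\binom{5k}{k}\le(5^5/4^4)^k<12.21^k$ states. Each reachable state needs at most two gates, and the bookkeeping is polynomial in $k$. □

For the lower bound we construct one strictly Monge matrix whose optimal solutions encode the perfect matchings of many expanders. A set $E\subseteq[N]^2$ is viewed as a bipartite graph. A matching is *monotone* if any two of its edges $(u,v)$ and $(u',v')$ with $u<u'$ have $v<v'$. We use the following theorem of Bourgain and Yehudayoff [2]; see also [6, Theorem 1].

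> There are constants $d_0$ and $\varepsilon_0>0$ such that, for infinitely many $N'$, some union of $d_0$ monotone matchings in $[N']^2$ gives every set $A$ of at most $N'/2$ left vertices at least $(1+\varepsilon_0)|A|$ neighbours.

**Lemma 3.2.** *There are constants $d$ and $\gamma>0$ with the following property. For every $N\ge4$ there are a union $E\subseteq[N]^2$ of $d$ monotone matchings and a random perfect matching $\pi$ of $E$ such that*
$$\Pr[\pi(S)=T]\le2^{-\gamma N}\quad\text{for all }S,T\subseteq[N]\text{ with }N/3\le|S|\le2N/3.$$

**Proof.** We first adjust the size. Take a graph from the theorem with $N'\ge N$, and split $[N']$ into $N$ intervals with sizes between $b=\lfloor N'/N\rfloor$ and $2b$. Put $\delta=\varepsilon_0/(12d_0)$. For each of the $d_0$ matchings, *keep* the pairs $(u,v)$ for which it has at least $\delta b$ edges from interval $u$ to interval $v$.

The pairs met by one matching form a chain in $[N]^2$, so there are at most $2N$ of them. Hence at most $\varepsilon_0bN/6$ edges are discarded in total. In each chain of kept pairs, a coordinate value occurs at most $2/\delta$ times. Taking every $\lceil2/\delta\rceil$th pair therefore splits the chain into a constant number of monotone matchings.

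Let $E$ consist of the kept pairs, their reverses and all pairs $(u,u)$. It is a union of $d=O(1)$ monotone matchings. Its pairs with $u\ne v$ define an undirected graph $H$ on $[N]$ of maximum degree at most $d$.

Let $N/3\le|S|\le2N/3$. The intervals of $S$, or those of its complement, cover between $bN/3$ and $N'/2$ points. At least $\varepsilon_0bN/3$ original edges lead from these points to the others, and at least $\varepsilon_0bN/6$ of them are not discarded. A pair accounts for at most $2bd_0$ edges. Thus at least $\delta N$ edges of $H$ leave $S$. Since $H$ has bounded degree, $S$ contains $\Omega(N)$ vertices that have a neighbour outside $S$ and are at pairwise distance at least 4.

Mark each edge of $H$ independently with probability $1/2$. Let $\pi$ swap the ends of every marked edge that meets no other marked edge, and fix all other vertices. This is a perfect matching of $E$.

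For each chosen vertex $u$, both $\pi(u)\in S$ and $\pi(u)\notin S$ have probability at least $4^{-d}$. The value $\pi(u)$ depends only on edges at $u$ and at its neighbours, so these values are independent. As $\pi$ is an involution, the event $\pi(S)=T$ prescribes for each $u$ whether $\pi(u)\in S$. Its probability is therefore at most $(1-4^{-d})^{\Omega(N)}$. □

Let $\mathcal M\subseteq\{0,1\}^E$ be the set of incidence vectors of perfect matchings of $E$.

**Lemma 3.3.** *Let $k$ be sufficiently large and $n\ge3k$. There are $N=\Omega(k)$, $m\ge n/(6k)$ and a strictly Monge $n\times n$ matrix with positive integer entries whose optimal $k$-matchings, restricted to a suitable set of cells, form exactly the set $\mathcal M^m$.*

**Proof.** *Step 1: the core.* Partition $E$ into monotone matchings $E_1,\dots,E_d$. Create columns with the following *positions*:

- $u$ for each left vertex $u$;
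- $2N+v$ for each right vertex $v$;
- $4tN+u$ for each edge $(u,v)\in E_t$.

Order the columns by their positions $x_1<\dots<x_q$.

For each edge $e=(u,v)\in E_t$ create two rows. The *ends* of the first row are the columns of $u$ and $e$. The ends of the second are the columns of $v$ and $e$. The positions of the ends sum to $4tN+2u$ and $(4t+2)N+u+v$, respectively. All these sums are distinct, and we order the rows by decreasing sums $\mu_1>\dots>\mu_p$. The rows then form at most $2d$ consecutive runs, and within each run both ends move to the left.

Let $j_i<j'_i$ be the ends of row $i$. Put
$$r_i=j'_i-j_i,\qquad s_j=|\{i:j_i<j<j'_i\}|+\delta_j,$$
where $\delta_j=\deg(v)-1$ for the column of a right vertex $v$, and $\delta_j=1$ for all other columns.

Consider subsets $Y\subseteq[p]\times[q]$ with row sums $r$ and column sums $s$, and give them the cost
$$\sum_{(i,j)\in Y}(2x_j-\mu_i)^2. \tag{2}$$
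In each row the two ends have equal cost. The cells between them are cheaper, and all other cells are more expensive. So a row has its least possible cost exactly when it takes all cells between its ends and one end.

Suppose that all rows do so. The column sum at $e=(u,v)$ says that exactly one of the two rows of $e$ takes the end $e$. Thus the rows take either $u$ and $e$, in which case we call $e$ *chosen*, or $e$ and $v$. The other column sums say that every vertex is on exactly one chosen edge.

As $E$ has a perfect matching, the minimizers of (2) correspond precisely to the perfect matchings of $E$. For each edge, the cell at the end $u$ of its first row tells whether it is chosen.

*Step 2: constant degrees.* We have $p,q=O(N)$. Each run contributes at most $2q$ to $\operatorname{var}(r)$ internally, and at most $q$ at its start. So $\operatorname{var}(r)\le6dq$. Each row contributes at most 2 to $\operatorname{var}(s)$, so $\operatorname{var}(s)\le2p+dq$. Consequently Lemma 2.2 applies with $L=\lfloor k/7\rfloor$ and some $N=\Omega(k)$.

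Append a full square of order $k-5L\ge2L$ to $\Sigma$ along the diagonal. This gives a staircase $\Sigma'$ of order $\nu=k+2L$, which contains a $2L$-matching. Attach $x$ and $\mu$ to the core, and extend them to strictly monotone integer sequences of length $\nu$. The matrix
$$B_{ij}=M\cdot D^{\Sigma'}_{ij}-(2x_j-\mu_i)^2$$
is strictly Monge, because $x$ increases and $\mu$ decreases. For a large integer $M$, its optimal $2L$-matchings lie in $\Sigma'$. By the exchange described after Lemma 2.2, their hole sets in the core are exactly the minimizers of (2).

*Step 3: complementation.* We use a symmetry that Korman and McCann [13] noted for the continuous problem. The matrix $B'_{ij}=-B_{i,\nu+1-j}$ is strictly Monge. Its optimal $k$-matchings are the mirror images of the complements of the optimal $2L$-matchings of $B$. Hence they restrict to $\mathcal M$ on suitable cells.

*Step 4: repetition.* Put $m=\lfloor(n-k)/\nu\rfloor$. Since $\nu\le2k$ and $n\ge3k$, we have $m\ge n/(6k)$. Place $m$ copies of $B'$ on the diagonal, followed by any strictly Monge integer block of order $n-m\nu\ge k$. Complete the matrix by Observation 2.1(ii). By Observation 2.1(i), a large penalty confines all optimal $k$-matchings to the diagonal blocks. Finally, add a constant to make all entries positive. □

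Every node $g$ of a circuit *produces* a set $F(g)$ of nonnegative integer vectors. A variable produces its unit vector and a constant produces the zero vector. A minimum gate produces the union of the sets at its inputs, and a sum gate produces their Minkowski sum.

A circuit that is correct only on Monge matrices may omit most $k$-matchings and may produce infeasible vectors. The next lemma overcomes this.

**Lemma 3.4.** *Suppose that a circuit with $\tau$ gates solves the Monge $(n,k)$-Matching Problem. For every strictly Monge instance $C$, some circuit with at most $\tau$ gates produces exactly the optimal $k$-matchings of $C$.*

**Proof.** The circuit computes a minimum of finitely many affine functions. Multiply an input by an integer tending to infinity and divide the output by it. This shows that the circuit stays correct when all constants are set to zero. By homogeneity it is then correct on all positive rational Monge matrices.

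Evaluate it on $C$. Replace each minimum gate with two different input values by its smaller input. By induction, each remaining node now produces those vectors $a$ of its former set that minimize $a\cdot C$. Let $F$ be the new output set, and let $O$ be the set of optimal $k$-matchings of $C$.

For every rational matrix $W$ and all small rational $\epsilon>0$, the matrix $C+\epsilon W$ is positive and Monge. Correctness on these inputs gives
$$\min_{a\in F}a\cdot W=\min_{a\in O}a\cdot W.$$
Hence $F$ and $O$ have the same convex hull. As $O$ consists of zero-one vectors, its elements are the vertices of this hull and also its only integer points. Thus $F=O$. □

The final step uses the standard descent to a balanced gate [10]. We count over all $m$ copies at once in order to retain the factor $n$.

**Lemma 3.5.** *For sufficiently large $N$, a circuit producing $\mathcal M^m$ has at least $m2^{\gamma N}$ gates.*

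**Proof.** We may assume that every node leads to the output. Then for each node $g$ there is a nonnegative vector $b$ with $F(g)+b\subseteq\mathcal M^m$. So all vectors in $F(g)$ are matchings that cover the same vertices. Let $S_t(g)$ and $T_t(g)$ be the covered left and right vertices in copy $t$. Call $g$ *balanced in $t$* if $N/3\le|S_t(g)|\le2N/3$, and let $\beta(g)$ be the number of such $t$.

Draw $\pi=(\pi_1,\dots,\pi_m)$ independently according to Lemma 3.2, and put $\omega=2^{-\gamma N}\le1/2$. If $g$ produces a subset of $\pi$, then $\pi_t(S_t(g))=T_t(g)$ for all $t$. This has probability at most $\omega^{\beta(g)}$.

Now fix $\pi$ and $t$, and follow a derivation of $\pi$ down from the output. At each sum gate, move to the input with the larger set $S_t$. The size of $S_t$ starts at $N$, ends at 0 or 1, and is at most halved in each step. So we meet a gate that is balanced in $t$ and produces a subset of $\pi$.

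Summing over $t$ and taking expectations yields $m\le\sum_g\beta(g)\,\omega^{\beta(g)}$, where the sum runs over all gates. Each term is at most $\omega$. □

Apply Lemma 3.4 to the matrix of Lemma 3.3, and replace the variables outside the distinguished cells by constants. The resulting circuit produces $\mathcal M^m$, so it has at least $n2^{\gamma N}/(6k)$ gates. Since $N=\Omega(k)$, we arrive at our first lower bound.

**Theorem 3.6.** *There are constants $\varepsilon>0$ and $k_0$ such that, for all $k\ge k_0$ and $n\ge3k$, every $(\min,+)$-circuit for the Monge $(n,k)$-Matching Problem has at least $2^{\varepsilon k}n$ gates.*

**Remark 3.7.** The condition $n\ge3k$ cannot be weakened to $n\ge2k$. For $n=2k$, subtract a sum matrix so that row $k$ and column $k$ vanish. By (1), the two diagonal $k\times k$ blocks are then nonpositive and all other entries are nonnegative. So these two blocks always form an optimal solution. This is the discrete form of the checkerboard example in [13].

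## 4. Three-dimensional arrays

This section shows that in three dimensions, under ETH, no algorithm avoids the exponential factor. An array $c:[n]^3\to\mathbb Z$ is *Monge* if
$$c(u\wedge v)+c(u\vee v)\le c(u)+c(v)$$
for all cells $u,v$, where $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. In particular, a sum $A_{xy}+B_{xz}+C_{yz}$ of three Monge matrices is a Monge array.

**Three-Dimensional Binary $k$-Matching Problem**
Given a Monge array $c$ and an integer $k$, find a set of cells of minimum weight that has exactly $k$ cells in each of the $3n$ coordinate planes.

We first check that the method of [14] carries over.

**Theorem 4.1.** *The problem can be solved in $(2k)^{O(k)}n$ time.*

**Proof.** Among the optimal solutions, choose $\mathcal K$ to maximize $\sum_{\mathcal K}(x+y+z)^2$. If $u,v\in\mathcal K$ are incomparable, then $u\wedge v$ or $u\vee v$ is in $\mathcal K$. Otherwise we could exchange the two pairs and increase this sum without increasing the weight.

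Suppose that $u=(x_0,y_0,z_0)\in\mathcal K$ has $y_0-x_0\ge2k$. At least $(y_0-1)k-x_0k\ge(2k-1)k$ cells $v\in\mathcal K$ have $x>x_0$ and $y<y_0$. If $u\wedge v\in\mathcal K$, then $v$ shares its $y$-coordinate with one of the $k-1$ other cells of $\mathcal K$ in the plane $x=x_0$. If $u\vee v\in\mathcal K$, then $v$ shares its $x$-coordinate with one of the $k-1$ other cells in the plane $y=y_0$. This allows only $2(k-1)k$ cells $v$, a contradiction.

By symmetry, any two coordinates of a cell of $\mathcal K$ differ by less than $2k$. Scan these $O(k^2n)$ candidate cells by increasing $x$. As the state, record the numbers of chosen cells in the current $x$-plane and in the $y$- and $z$-planes whose index differs from $x$ by less than $2k$. Require each plane to have $k$ chosen cells when the scan leaves it behind. There are at most $(k+1)^{8k}$ states per cell. □

For the lower bound we start from systems of equations of a special form. A *layered system* has binary unknowns $\xi_1,\dots,\xi_N$ and three *layers*. Each layer partitions $[N]$ into classes. Each class $Z$ carries an equation $\sum_{v\in Z}\xi_v=b_Z$, where $0\le b_Z\le|Z|$.

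**Observation 4.2.** *3-SAT reduces in polynomial time to the solvability of a layered system, with $N$ linear in the number of clauses.*

**Proof.** For a Boolean variable with $h$ occurrences, take a cycle of $2h$ unknowns. Require neighbours to sum to 1, and put these equations alternately into layers 1 and 2. The unknowns then represent the variable and its negation in turn, so each occurrence can be given its own unknown. For each clause, require its three unknowns and two fresh ones to sum to 3. These equations go into layer 3.

It remains to make each layer cover all unknowns. Give every unknown a twin, and every class $Z$ a twin class with sum $|Z|-b_Z$. If an unknown is missing from a layer, let it form a class with its twin there, with sum 1. A solution extends by giving all twins the complementary values. □

Fix a layered system. By Gaussian elimination, find $\varphi\in\{0,1\}^N$ that solves it modulo 2. If there is none, the system is unsolvable and we output a fixed no-instance. Number the classes of layer $t$ by $1,\dots,q_t$, and let $e(t,v)$ be the number of the class containing $v$.

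*The configuration.* Take the triangle with vertices $(0,0)$, $(2,4)$ and $(6,36)$. Let its sides have slopes $\kappa_1>\kappa_2>\kappa_3$ and midpoints $(\hat\sigma_t,\hat\rho_t)$. The three vertices and three midpoints have distinct integer abscissas.

Put $\eta=\theta/N$, where $1/\theta$ is a sufficiently large integer constant. For $t\in[3]$ and $v\in[N]$ define two parallel straight lines
$$\ell^\pm_{t,v}(\sigma)=\hat\rho_t+(\kappa_t-v\eta)(\sigma-\hat\sigma_t)\pm e(t,v)\eta^2 .$$
We use two kinds of points, each with a *demand*.

- The $e$th class $Z$ of layer $t$ gives two *class points*: $(\hat\sigma_t,\hat\rho_t+e\eta^2)$ with demand $b_Z$, and $(\hat\sigma_t,\hat\rho_t-e\eta^2)$ with demand $|Z|-b_Z$.
- For each $t$ and $v$, the intersection of $\ell^+_{t,v}$ and $\ell^-_{t+1,v}$ is a *link point* with index $v$ and demand 1. Here $t+1$ is taken modulo 3.

The points form six clusters, within distance $O(\theta)$ of the midpoints and the vertices. Over the range $-1\le\sigma\le7$, each line $\ell^\pm_{t,v}$ is within $O(\theta)$ of the line through side $t$. For small $\theta$ the following facts hold.

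(a) If the centre of a cluster is not on side $t$, then either all lines $\ell^\pm_{t,v}$ pass above the whole cluster or all pass below it, at distance $\Omega(1)$.

(b) The abscissas in a cluster of link points are strictly monotone in the index $v$. Indeed, they differ from the abscissa of the vertex by
$$-v\eta\,\frac{\hat\sigma_t-\hat\sigma_{t+1}}{\kappa_t-\kappa_{t+1}}+O(\theta\eta).$$

(c) Let $(\sigma,\rho)$ be a link point with index $v$ near an end of side $t$. Then $|\sigma-\hat\sigma_t|\ge1/2$ and
$$\ell^\pm_{t,w}(\sigma)-\rho=(v-w)\eta(\sigma-\hat\sigma_t)+O(\theta\eta).$$
So for $w\ne v$ both lines pass on the same side of the point, at distance $\Omega(\eta)$. For a given cluster and a given $t$, this side depends only on the sign of $v-w$.

It follows that every line contains exactly two of the points, a class point and a link point. All other points are at vertical distance at least $\eta^2$ from it.

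*The copies.* Replace each line by two *copies*, one through each of its two points. The slopes of the copies differ from the original slope by $\pm\eta^3$ for $\ell^+_{t,v}$, and by $\pm3\eta^3$ for $\ell^-_{t,v}$. For small $\theta$, a point off the original line lies strictly on the same side of both copies as before.

If the copy with the larger slope goes through the left point, then each copy passes above the point that it misses. With the opposite choice, each passes below. If $\varphi_v=1$, choose "above" for $\ell^+_{t,v}$ and "below" for $\ell^-_{t,v}$. If $\varphi_v=0$, choose the reverse.

*The core array.* Index the points $(\sigma_x,\rho_x)$ by increasing abscissa, breaking ties by height. To each $(t,v)$, in lexicographic order, assign the next pair of consecutive indices $j,j+1$. Assign the copies to index pairs $(y,z)$ as follows.

| $(y,z)$ | $(j,j)$ | $(j,j+1)$ | $(j+1,j)$ | $(j+1,j+1)$ |
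|---|---|---|---|---|
| copy of | $\ell^-_{t,v}$ | $\ell^+_{t,v}$ | $\ell^+_{t,v}$ | $\ell^-_{t,v}$ |
| change of slope | $3\eta^3$ | $\eta^3$ | $-\eta^3$ | $-3\eta^3$ |

The *core cell* $(x,y,z)$ has as its cost the height of copy $(y,z)$ above point $x$. This cost has the form
$$\sigma_x(\alpha_y+\beta_z)+\Gamma_{yz}-\rho_x, \tag{3}$$
where $\Gamma_{yz}$ is the intercept of the copy and
$$\alpha_j,\ \alpha_{j+1}=\tfrac12(\kappa_t-v\eta)\pm2\eta^3,\qquad \beta_j,\ \beta_{j+1}=\tfrac12(\kappa_t-v\eta)\pm\eta^3 .$$
Both $\alpha$ and $\beta$ are decreasing. Each $2\times2$ block of $\Gamma$ is Monge, because
$$\Gamma_{jj}+\Gamma_{j+1,j+1}-\Gamma_{j,j+1}-\Gamma_{j+1,j}=-4e(t,v)\eta^2+O(\eta^3)<0.$$

Give each $x$-plane the demand of its point, and each $y$- and $z$-plane the demand 1. The *quota* of a plane is its demand plus its number of core cells of positive cost.

**Lemma 4.3.** *All quotas are even, and the four planes belonging to $(t,v)$ have the same quota. If the quotas of the $x$- and $y$-planes are written as $2r_x$ and $2s_y$, then $\operatorname{var}(r)+\operatorname{var}(s)=O(N)$.*

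**Proof.** Consider an $x$-plane. An original line that misses the point contributes 0 or 2 positive cells. The remaining positive cells and the demand add up to

- $\varphi_v+(1-\varphi_v)+1$ at a link point;
- $\sum_{v\in Z}\varphi_v+b_Z$ at the upper point of a class $Z$;
- $\sum_{v\in Z}(1-\varphi_v)+|Z|-b_Z$ at its lower point.

All three numbers are even.

The quota of a point lies between twice the number of original lines strictly above it and twice the number weakly above it. So the quotas are monotone within a cluster of class points. By (a)–(c), consecutive link points in a cluster have quotas that differ by $O(1)$. There are six clusters and all quotas are $O(N)$. Hence $\operatorname{var}(r)=O(N)$.

Each plane belonging to $(t,v)$ contains one copy of $\ell^+_{t,v}$ and one copy of $\ell^-_{t,v}$. Put $e=e(t,v)$. Let $A(t,v)$ count the points strictly below both original lines, apart from the class points of layer $t$. The positive cells of the plane arise as follows.

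- The $A(t,v)+q_t-e$ points below both lines give two each.
- The $2(e-1)$ points strictly between the lines give one each.
- The two points on $\ell^-_{t,v}$ give one each, through the copy of $\ell^+_{t,v}$.
- Exactly one of the two copies passes above the missed point of its own line.

Together with the demand, this gives the quota $2(A(t,v)+q_t+1)$. By (a) and (c), $|A(t,v+1)-A(t,v)|\le4$. Hence $\operatorname{var}(s)=O(N)$. □

Call a set of core cells *ideal* if it contains all cells of positive cost, contains no cell of negative cost, and meets every plane in exactly its quota.

**Lemma 4.4.** *An ideal set exists if and only if the layered system is solvable.*

**Proof.** An ideal set amounts to a choice of cells of cost zero that meets every demand exactly. Each copy has exactly one such cell. The four demands belonging to $(t,v)$ leave two options: choose the two zero cells of $\ell^+_{t,v}$, or choose those of $\ell^-_{t,v}$. Write $\xi_{t,v}=1$ for the first option and $\xi_{t,v}=0$ for the second.

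The demand of a link point reads $\xi_{t,v}+(1-\xi_{t+1,v})=1$. So $\xi_{t,v}=\xi_v$ does not depend on $t$. The demands of the two points of a class $Z$ are then both equivalent to $\sum_{v\in Z}\xi_v=b_Z$. □

**Theorem 4.5.** *The Three-Dimensional Binary $k$-Matching Problem, with $k$ part of the input, is strongly NP-hard. Unless ETH fails, it cannot be solved in $2^{o(k)}n^{O(1)}$ time. Both statements hold for sums of three Monge matrices with polynomially bounded entries.*

**Proof.** Apply Lemma 2.2 to $r$ and $s$ with an even $L=O(N)$, which Lemma 4.3 permits. Put $n=7L$ and $k=4L$, and shift all core indices by $3L$. Let $\Pi$ be the staircase $\{(y,z):\lceil y/2\rceil=\lceil z/2\rceil\}$, and let
$$\Lambda=\{(x,y,z):(x,y)\in\Sigma,\ (y,z)\in\Pi\}.$$

Extend $\sigma$, $\alpha$ and $\beta$ to $[n]$ by repeating their first and last values. For $x$ before the core put $\rho_x=\sigma_1(\alpha_1+\beta_1)$, and for $x$ after it put $\rho_x=\sigma_n(\alpha_n+\beta_n)$. Set $\Gamma=0$ on the other blocks of $\Pi$, and complete it to a Monge matrix by Observation 2.1(ii). Define $c(x,y,z)$ as expression (3) plus $M(D^\Sigma_{xy}+D^\Pi_{yz})$. This is a sum of three Monge matrices.

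Let $W$ be the total cost of $\Lambda$ minus the total cost of the positive core cells. Choose an integer $M$ larger than $2n^3$ times the largest absolute value of (3). Then every $k$-matching that leaves $\Lambda$ weighs more than $W$. We claim that a $k$-matching of weight at most $W$ exists if and only if an ideal set exists.

Let $\mathcal K\subseteq\Lambda$ be a $k$-matching, and call the cells of $\Lambda\setminus\mathcal K$ holes. A line with $2L$ cells in $\Sigma$ gives a plane with $k$ cells in $\Lambda$, which has no hole. By Lemma 2.2(ii), a hole outside the core therefore has all its coordinates before the core or all after it. Such a hole costs zero.

By Lemma 2.2(i), the holes in the core meet every $x$- and $y$-plane in its quota. A $z$-plane belonging to the pair $j,j+1$ has $s_j+s_{j+1}$ holes, which is also its quota. Hence $\mathcal K$ weighs at least $W$, with equality exactly when its core holes form an ideal set.

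Conversely, let $Y$ be an ideal set. Sum its incidence array over $z$ and divide by 2. This gives a matrix with entries in $[0,1]$, row sums $r$ and column sums $s$. By the integrality of network flows, some zero-one matrix has the same sums. So $\Sigma$ contains a $2L$-matching $X$, by Lemma 2.2(iii). The cells of $\Lambda$ with $(x,y)\in X$ form a $k$-matching. Replacing its core holes by $Y$ gives a $k$-matching of weight $W$. This proves the claim.

All costs are polynomially bounded in $N$ and have a common denominator of size $O(\eta^{-5})$. After scaling, Observation 4.2 and Lemma 4.4 thus give a polynomial reduction from 3-SAT with polynomially bounded integers. Both $n$ and $k$ are linear in the number of clauses. Under ETH, 3-SAT with $h$ clauses cannot be decided in $2^{o(h)}$ time [8]. □

**Remark 4.6.** (1) Theorems 3.1 and 3.6 fix the order of the exponent, but we have not determined the best base.

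(2) In three dimensions, a factor of $\log k$ remains between the exponents in Theorems 4.1 and 4.5.
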